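# Sharp limits on detecting and correcting informative covariate censoring in the normal linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning an early-intervention trial requires knowing how soon patients will be diagnosed. If study exit is related to time of diagnosis, the Kaplan–Meier curve can be biased. Zhang, Ma, Marder and Garcia (2025) showed that a clinical measure depending on time of diagnosis makes the true curve identifiable, and they proposed a test for such informative censoring. We determine how far these results can be pushed in their normal linear model, with a nonzero slope and no further covariates.

Suppose that time of diagnosis has upper endpoint $T<\infty$ and a bounded, continuous, positive density among patients who exit. Then the shortest confidence interval for the survival probability at $t$ that is valid under arbitrary informative censoring has asymptotic half-width

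$$\pi\,\frac{\log\log n}{\log n}\int_0^t\sqrt{(t-c)(T-t)}\;f(c,t)\,dc,$$

where $f$ is the joint density of exit and diagnosis times. One band attains this width without knowing $T$ or the regression parameters. At a regular noninformative law, the same expression, maximized over $t$, is the exact threshold at which Kaplan–Meier bias becomes detectable. Here the alternatives share that law's regression parameters, bound $T$ and follow-up distribution. Knowing the direction of dependence lowers the threshold to $n^{-1/2}$, $n^{-1/4}$, $n^{-1/6}$ and so on, according to the stochastic order assumed. One statistic attains all of these rates.

## 1 Introduction

Trials in neurodegenerative diseases aim to treat patients in the years before diagnosis. Their design depends on how fast clinical measures decline as diagnosis approaches, and on how many patients will reach diagnosis within a given time. Both quantities are learned from cohorts in which time of diagnosis $X$ is usually right-censored by time of study exit $C$.

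Follow-up times alone cannot reveal whether $C$ and $X$ are dependent (Tsiatis 1975). They confine the survival function of $X$ only to bounds that do not shrink with the sample size (Peterson 1976). The bounds can be narrowed by assuming the strength of dependence (Slud and Rubinstein 1983). Identification can be restored by a copula model with parametric margins (Czado and Van Keilegom 2023) or with an excluded covariate (Tedesco 2026).

Zhang et al. (2025) found a route that leaves the dependence unrestricted. Building on work on regression with a censored covariate (Vazquez et al. 2024), they assumed that a clinical measure $Y$ follows a parametric model given $X$ and is independent of $C$ given $X$. Under a completeness condition, the law of $X$ is then identifiable. They also proposed a chi-square test of noninformative censoring and reported high power in simulations. Their results leave open how much informative censoring can escape the best test, and how accurately its effect can be removed.

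Related work suggests that the answers are logarithmic. The measure $Y$ acts as a shadow variable (D'Haultfœuille 2010). Root-$n$ theory for shadow variables requires the target to be a conditional mean of some function of $Y$ (Li et al. 2023), which fails for $I(X>t)$ under normal errors. Normal deconvolution has logarithmic rates (Fan 1991), and the Wasserstein rate for a compactly supported signal is $\log\log n/\log n$ (Wu and Yang 2020). These results give neither a sharp constant for a survival probability nor a detection threshold for dependent censoring.

We answer both questions for the normal linear model without further covariates, at true laws with a nonzero slope and a bounded, regularly distributed time of diagnosis. Theorem 1 gives the optimal width of a confidence band, including its constant. Theorems 2 and 3 give the smallest detectable Kaplan–Meier bias, among alternatives that share the null law's regression parameters, upper bound on $X$ and follow-up distribution:

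| What is known about exit | Smallest detectable bias |
|---|---|
| Its hazard is higher for patients nearer diagnosis | order $n^{-1/2}$ |
| Patients who exit have a lower survival curve | order $n^{-1/4}$ |
| Patients who exit have lower restricted mean survival times | order $n^{-1/6}$ |
| Stochastic dominance of order $k$ | order $n^{-1/(2k+2)}$ |
| Nothing | $\{A^*+o(1)\}\log\log n/\log n$, with $A^*$ explicit |

The closest work in method is Cai and Low (2011). Following Lepski et al. (1999), they combined moment matching with Hermite polynomials to find the exact minimax constant for the average absolute value of bounded normal means. Bounding a distribution function by its moments goes back to Chebyshev, Markov and Stieltjes (see Karlin and Studden 1966). Our band is an $F$-localization in the sense of Ignatiadis and Wager (2022). To our knowledge, the exact width and the detection thresholds are new.

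## 2 A class of undetectable censoring mechanisms

### 2.1 Model assumptions and what is identifiable

Let $\mathcal M$ be the set of laws under which $(C,X)$ has an arbitrary density $f$ on $(0,\infty)^2$ and

$$Y=\beta_0+\beta_1X+\sigma\epsilon,\qquad \epsilon\sim\text{Normal}(0,1)\text{ independent of }(C,X).$$

The parameter $\theta=(\beta_0,\beta_1,\sigma)$, with $\sigma>0$, is unknown. We observe $n$ independent copies of $(Y,W,\Delta)$, where $W=\min(X,C)$ and $\Delta=I(X\le C)$. The noninformative laws, under which $C$ and $X$ are independent, form $\mathcal M_0$.

For $P\in\mathcal M$, let $\bar P$ be the law of one observation, and let $S_P(t)=P(X>t)$. On $c<x$, write

$$f(c,x)=p(c)\,g(x\mid c).$$

Here $p$ is the subdensity of observed exits, and $g(\cdot\mid c)$ is the density of $X$ among patients who exit undiagnosed at $c$. Put $b=|\beta_1|/\sigma$ and $\rho_n=\log\log n/\log n$. Fix a horizon $\tau>0$ and a level $\alpha\in(0,1/2)$.

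Lemma 1 of Zhang et al. (2025) states that $f$ is identifiable. Its proof identifies $f$ on $\{c<x\}$ and the marginal law of $X$, which is all that we need. On $\{x\le c\}$ the likelihood involves only $\int_x^\infty f(c,x)\,dc$, so that part of $f$ is not identifiable. Some dependent laws therefore have exactly the observed distribution of an independent law. For this reason we measure dependence by its effect:

$$\operatorname{bias}(P)=\sup_{t\le\tau}\big|S^{\rm KM}_P(t)-S_P(t)\big|,$$

where $S_P^{\rm KM}$ is the large-sample limit of the Kaplan–Meier estimator.

Our band is valid on all of $\mathcal M$, and our tests on all of $\mathcal M_0$. We evaluate their width and power at laws satisfying some of the following conditions.

- **(C1)** $\beta_1\ne0$, $P(\Delta=1)>0$, and $X\le T$ almost surely for a finite $T>\tau$.
- **(C2)** $g(x\mid c)$ is bounded, continuous and positive on $\{0\le c\le\tau,\ c<x<T\}$.
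- **(C3)** $P\in\mathcal M_0$, the density $f_X$ is bounded, continuous and positive on $(0,T)$, and $0<P(C\le\tau)<1$.

Conditions (C1) and (C3) imply (C2).

### 2.2 Constructing the undetectable mechanisms

For $P$ satisfying (C1), let $\mathcal A(P)$ be the set of $Q\in\mathcal M$ with the same $\theta$, the same law of $(W,\Delta)$, and $X\le T$ almost surely. Its members share one Kaplan–Meier limit, and only $Y$ can tell them apart. We build members of $\mathcal A(P)$ by moving the unobserved diagnosis times of patients who exit.

The cost of such a move is controlled by its moments. The next lemma is a conditional form of the bound used by Cai and Low (2011) and Wu and Yang (2020) (proof in Section S.1).

**Lemma 1.** *Suppose $X\le T$ under $P$. Obtain $Q$ by adding to each $g(\cdot\mid c)$ a signed measure $\delta_c$, so that the sum is a probability law on $(c,T]$. If $g(\cdot\mid c)$ has mean $\bar x_c$ and variance $v_c$, then*

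$$\chi^2(\bar Q,\bar P)\le\int p(c)\,e^{b^2v_c/2}\sum_{j\ge1}\frac{b^{2j}}{j!}\Big\{\int(x-\bar x_c)^j\,\delta_c(dx)\Big\}^2dc .$$

The divergence between samples of size $n$ is $\{1+\chi^2(\bar Q,\bar P)\}^n-1$. If $\chi^2(\bar Q_n,\bar P)=o(1/n)$, the total variation distance between the two sample laws therefore tends to zero. We then call $Q_n$ *indistinguishable* from $P$.

Indistinguishable laws can have quite different survival curves (proof in Section S.2). Define

$$A_P(t)=\pi\int_0^t\sqrt{(t-c)(T-t)}\;f(c,t)\,dc. \tag{1}$$

**Proposition 1.** *Let $P$ satisfy (C1) and (C2). Fix $t\in(0,\tau]$, $\Gamma>1$ and $\eta>0$. There are sequences $Q_n^+,Q_n^-\in\mathcal A(P)$, indistinguishable from $P$ and with joint densities between $f/\Gamma$ and $\Gamma f$, such that for large $n$*

$$\pm\{S_{Q_n^\pm}(t)-S_P(t)\}\ge\Big\{\frac{\Gamma-1}{\Gamma+1}A_P(t)-\eta\Big\}\rho_n .$$

As $\Gamma$ grows, the displacement approaches $A_P(t)\rho_n$. Half of that is already approached by densities within a factor of three of $f$.

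## 3 The optimal band and tests

### 3.1 Development and properties of the band

We now show that Proposition 1 cannot be improved. Let $d$ be the largest difference between two observed-data laws over the sets $\{\Delta=j,\ W\le w,\ Y\le y\}$. These sets pick out at most $2(n+1)^2$ subsets of $n$ points. The Vapnik–Chervonenkis inequality (Devroye et al. 1996, Theorem 12.5) then gives, for the empirical law $\mathbb P_n$ and every $P\in\mathcal M$,

$$P\{d(\mathbb P_n,\bar P)\ge r\}\le16(n+1)^2e^{-nr^2/32}. \tag{2}$$

Let $r_n$ make the right side equal to $\alpha$, so that $r_n$ has order $\sqrt{\log n/n}$. Define

$$\mathcal C_n=\{Q\in\mathcal M:d(\mathbb P_n,\bar Q)<r_n\},\qquad I_n(t)=\Big[\inf_{Q\in\mathcal C_n}S_Q(t),\ \sup_{Q\in\mathcal C_n}S_Q(t)\Big].$$

The interval is empty when $\mathcal C_n$ is. Its endpoints are measurable because $\mathcal M$ is separable in total variation. The construction uses neither $\theta$ nor $T$. Its properties are as follows (proof in Sections S.3 and S.4).

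**Theorem 1 (Validity and optimal width).**

*(a) For every $n$ and every $P\in\mathcal M$, with probability at least $1-\alpha$, $S_P(t)\in I_n(t)$ for all $t$.*

*(b) Let $P$ satisfy (C1) and (C2), and let $\eta>0$. With probability tending to one, for all $t\le\tau$, every point of $I_n(t)$ is within $\{A_P(t)+\eta\}\rho_n$ of $S_P(t)$.*

*(c) Under the same conditions, fix $t\in(0,\tau]$. Any confidence interval for the survival probability at $t$ with coverage at least $1-\alpha-o(1)$, uniformly on $\mathcal A(P)$, has length at least $2\{A_P(t)-\eta\}\rho_n$ with $P$-probability at least $1-2\alpha-o(1)$.*

Part (c) applies even to an analyst who knows $\theta$, $T$ and the law of $(W,\Delta)$. By part (b), that knowledge is worth nothing to first order.

The constant has a simple reading. Among patients who exit at $c$, the measure $Y$ reveals about $1/\rho_n$ moments of a law on $(c,T)$. Near $t$, those moments locate mass only within windows of length $2\pi\rho_n\sqrt{(t-c)(T-t)}$. The band's width is the mass in one window, summed over exit times.

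### 3.2 Test against arbitrary informative censoring

A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every law in $\mathcal M_0$. It *detects* bias $\varepsilon_n$ in a class if its power tends to one uniformly over the members with $\operatorname{bias}(Q)\ge\varepsilon_n$. Bias $\varepsilon_n$ is *undetectable* if some sequence of such members is indistinguishable from a law in $\mathcal M_0$. Every level-$\alpha$ test then has power at most $\alpha+o(1)$ against that sequence.

The test of Zhang et al. (2025) contrasts a robust estimator of $\theta$ with the solution of the noninformative likelihood equations. This contrast can vanish at a fixed alternative. Under (C1) and (C3), take $c_1<\tau$ with $P(C\le c_1)>0$. For $c\le c_1$, add $f_C(c)\delta(x)$ to $f$, where $\delta$ is small, bounded and supported in a closed subinterval of $(c_1,\tau)$. Require that $\int\delta=0$ and that the three likelihood equations, with working density $f_X$, stay unbiased. These are four linear constraints on $\delta$. Any nonzero solution has positive Kaplan–Meier bias, although both sets of estimating equations remain unbiased.

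Checking the whole observed law removes this blind spot and attains the exact threshold (proof in Section S.5).

**Theorem 2 (Exact detection threshold).** *The test that rejects when $\mathcal C_n\cap\mathcal M_0$ is empty has level $\alpha$ for every $n$. Let $P$ satisfy (C1) and (C3), put $A^*=\sup_{t\le\tau}A_P(t)$, and let $0<\eta<A^*$. In $\mathcal A(P)$, this test detects bias $(A^*+\eta)\rho_n$, while bias $(A^*-\eta)\rho_n$ is undetectable.*

### 3.3 Test when the direction of dependence is known

Zhang et al. (2025) motivate informative censoring by the burdens that patients face as diagnosis nears. This suggests that patients who exit are closer to diagnosis than those who stay. How much this knowledge helps depends on the meaning of "closer".

Let $\mathcal A_0(P)$ consist of the laws in $\mathcal A(P)$ whose exit hazard

$$\lambda(c\mid x)=f(c,x)\Big/\int_c^\infty f(u,x)\,du$$

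is nonincreasing in $x>c$, where defined. For $k\ge1$, let $\mathcal A_k(P)$ consist of those satisfying, for almost every exit time $c$ and all $x$,

$$E\{(x-X)_+^{k-1}\mid C=c,\Delta=0\}\ \ge\ E\{(x-X)_+^{k-1}\mid W>c\}, \tag{3}$$

where $u_+^0=I(u\ge0)$. This is stochastic dominance of order $k$ (see Shaked and Shanthikumar 2007). The case $k=1$ orders the survival curves, and $k=2$ orders the restricted means. The classes increase with $k$.

For a function $\psi$, put $\psi_i=\psi(Y_i)$ and

$$U=\sum_{i\ne j}(1-\Delta_i)I(W_i<W_j)(\psi_i-\psi_j),\qquad V=\sum_i\Big(\sum_j|\psi_i-\psi_j|\Big)^2 .$$

The statistic $U$ compares each patient who exits with those still at risk, as in the tests of Jones and Crowley (1989). We use exponential scores because the Laplace transform respects all the orders (3) at once (proof in Section S.6).

**Theorem 3 (Detection rates under ordered alternatives).** *Reject when $U^2>2V/\alpha$ for $\psi(y)=e^{y}$ or for $\psi(y)=e^{-y}$. This test has level $\alpha$ for every $n$. Let $P$ satisfy (C1) and (C3), and fix an integer $k\ge0$. In $\mathcal A_k(P)$, the test detects bias $\varepsilon_n$ if $n^{1/(2k+2)}\varepsilon_n\to\infty$. Bias $\varepsilon_n$ is undetectable if $n^{1/(2k+2)}\varepsilon_n\to0$.*

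Running the tests of Theorems 2 and 3 at level $\alpha/2$ each attains all the thresholds simultaneously.

A monotone exit hazard thus makes detection a root-$n$ problem. It does not make correction possible at any polynomial rate (proof in Section S.7).

**Proposition 2.** *Under $P$, let $f$ be positive and continuously differentiable on $[0,T]^2$ and zero elsewhere. Suppose $\partial\lambda(c\mid x)/\partial x<0$ for $0\le c<T$ and $c\le x\le T$. Fix $t\in(0,T)$. There is $\kappa>0$ with the following property. Any confidence interval for the survival probability at $t$, with coverage at least $1-\alpha$ at all laws having a nonincreasing exit hazard, has length at least $\kappa\rho_n^2$ with $P$-probability at least $1-2\alpha-o(1)$.*

## 4 A finite-sample example

The realistic simulation of Zhang et al. (2025) has $n=3{,}000$, $\beta_1=-1.8$, $\sigma=1$, times on the unit interval and about 85% censoring. We keep these values of $n$, $\beta_1$ and $\sigma$. Under $P$, let $X$ be uniform on $(0,1)$, and let $C$ be independent with density $6(1-c)^5$. The censoring rate is $6/7$.

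Under $Q$, a patient who exits at $c$ is diagnosed at one of the two times

$$c+(1-c)\big(\tfrac12\pm12^{-1/2}\big),$$

with equal probability. Both times exceed $0.21$, so

$$Q(X\le0.2)=\int_0^{0.2}(1-x)^6dx\approx0.113 .$$

The Kaplan–Meier estimate of this probability converges to $0.2$.

The two-point law matches the first three moments of the uniform law on $(c,1)$. Odd central moments vanish for both laws. Even central moments differ by $(1-c)^jd_j$, where $d_j=2^{-j}/(j+1)-12^{-j/2}$, so that $d_2=0$ and $d_4=1/180$. Since $p(c)=6(1-c)^6$, Lemma 1 gives

$$\chi^2(\bar Q,\bar P)\le e^{1.8^2/24}\int_0^16(1-c)^{14}dc\sum_{j=4,6,\dots}\frac{1.8^{2j}d_j^2}{j!}<6.8\times10^{-5}.$$

The divergence between the samples is therefore below $0.23$. By the Cauchy–Schwarz inequality, every test of level $0.05$ has power at most

$$0.05+\sqrt{0.05\times0.95\times0.23}<0.16 .$$

Spreading the two atoms over short intervals gives a law in $\mathcal A(P)$ with the same conclusions. At this sample size, Kaplan–Meier can report a 20% risk of diagnosis when the truth is 11%, while no test has power above 16%.

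## 5 Discussion

A clinical measure does make dependent censoring testable, but only to a limited resolution. Without a known direction, passing a test can exclude Kaplan–Meier bias only down to $A^*\rho_n$. With a monotone exit hazard, it can exclude bias of larger order than $n^{-1/2}$. Assumptions that sound alike, such as a higher exit hazard and a lower survival curve, lead to different polynomial rates.

Our undetectable alternatives share the true regression parameters, so they do not harm estimation of the slope. They affect statements about when diagnosis occurs.

The results have four limitations.

- They concern one covariate stratum and a bounded true time of diagnosis.
- They assume that exit is independent of $Y$ given $X$. Vazquez et al. (2025) study estimation when exit depends on $Y$ instead.
- The constant (1) does not involve $b$, and the limit should be expected to set in slowly. Lemma 1 is the better guide at a given sample size, and the radius $r_n$ is not tuned for practice.
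- Proposition 2 is only a lower bound. We have not proved a matching upper bound.

## Supplementary Material

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The *angular coordinate* $\vartheta\in[0,\pi]$ of an interval $[a,a^*]$ is defined by

$$x=a+\tfrac12(a^*-a)(1-\cos\vartheta),\qquad dx=R(x)\,d\vartheta,\qquad R(x)=\sqrt{(x-a)(a^*-x)}=\tfrac12(a^*-a)\sin\vartheta .$$

The angle of $t$ is $\vartheta_t$. Polynomials in $x$ are exactly the even trigonometric polynomials in $\vartheta$ of the same degree.

### S.1 Proof of Lemma 1

The observed laws differ only in the law of $Y$ given $\Delta=0$ and $C=c$. Hence $\chi^2(\bar Q,\bar P)$ is the integral of the conditional divergences against $p(c)\,dc$.

Fix $c$. After an affine transformation, $Y$ has the law of $Z+\epsilon$, where $Z=b(X-\bar x_c)$. By Jensen's inequality, its density under $P$ satisfies

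$$\phi(y)\,E\,e^{yZ-Z^2/2}\ge\phi(y)e^{-b^2v_c/2}.$$

Because $\int\phi(y-z)\phi(y-z')/\phi(y)\,dy=e^{zz'}$, the conditional divergence is at most

$$e^{b^2v_c/2}\iint\exp\{b^2(x-\bar x_c)(x'-\bar x_c)\}\,\delta_c(dx)\,\delta_c(dx').$$

Expand the exponential. The term $j=0$ vanishes because $\delta_c$ has total mass zero. ∎

### S.2 Proof of Proposition 1

Put $\gamma=(\Gamma-1)/(\Gamma+1)$. Let $\omega$ be the even $2\pi$-periodic function equal to $\Gamma-1$ on $|u|\le\pi/(\Gamma+1)$ and to $1/\Gamma-1$ on the rest of $[-\pi,\pi]$. Such square waves are the extremals in Hörmander (1954). The function $\omega$ has mean zero. Its primitive $\Omega(u)=\int_0^u\omega$ is odd and periodic, with extreme values $\pm\pi\gamma$.

*Weights.* Fix a small $\zeta>0$. Partition $(0,t-2\zeta]$ into finitely many intervals $J$ of length at most $\zeta$, on each of which $g(t\mid c)$ varies by at most $\zeta$. For each $J$, put $a^*=T-\zeta$ and choose $a\in(\sup J,\sup J+\zeta)$ so that $\vartheta_t/\pi$ is irrational.

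The function $g_J(x)=\inf_{c\in J}g(x\mid c)$ is continuous and positive on $[a,a^*]$. By the Weierstrass theorem, some polynomial $v$ lies between $1-\zeta$ and $1$ times

$$\frac{(a^*-a)\,g_J}{2\max(\sin\vartheta,\sin\vartheta_t)} .$$

Then $w=v\sin^2\vartheta$ is an even trigonometric polynomial, of degree $D$ say, with

$$0\le w\le g_JR,\qquad w(\vartheta_t)\ge(1-\zeta)g_J(t)R(t).$$

*Perturbation.* For $c\in J$ and an integer $m>D$, add to $g(\cdot\mid c)$ the function $\delta_J$ on $[a,a^*]$ given by

$$\delta_J(x)\,dx=w(\vartheta)\,\omega(m\vartheta)\,d\vartheta .$$

The sum lies between $g/\Gamma$ and $\Gamma g$. The frequencies of $\omega(m\vartheta)$ are nonzero multiples of $m$, so $\delta_J$ annihilates polynomials of degree below $m-D$. In particular it integrates to zero, and the resulting law belongs to $\mathcal A(P)$. Two integrations by parts, using that $\Omega$ has mean zero, give

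$$\int_a^t\delta_J=m^{-1}w(\vartheta_t)\,\Omega(m\vartheta_t)+O(m^{-2}).$$

*Choice of $m$.* An irrational rotation visits every open arc with bounded gaps between visits. For each $J$ we can therefore choose $m=(1+\zeta)/\rho_n+O(1)$ with $\Omega(m\vartheta_t)$ within $\zeta$ of $\mp\pi\gamma$. Call the resulting law $Q_n^\pm$. There are finitely many $J$, and $\int|\delta_J|\le2$. Lemma 1 gives

$$\chi^2(\bar Q_n^\pm,\bar P)\le4e^{b^2T^2/2}\max_J\sum_{j\ge m-D}\frac{(bT)^{2j}}{j!}=n^{-1-\zeta+o(1)}.$$

Moreover,

$$\liminf_n\ \pm\frac{S_{Q_n^\pm}(t)-S_P(t)}{\rho_n}\ \ge\ \frac{1-\zeta}{1+\zeta}(\pi\gamma-\zeta)\sum_Jg_J(t)R_J(t)\int_Jp(c)\,dc,$$

where $R_J$ is the function $R$ for $J$. By (C2) and dominated convergence, the right side tends to $\gamma A_P(t)$ as $\zeta\to0$. ∎

### S.3 Recoverable moments and their proof

Fix $\zeta\in(0,1)$ and an interval $J=(a,a']\subset(0,\tau]$. Put

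$$T'=T+\zeta,\qquad K=\lfloor(1-\zeta)/\rho_n\rfloor,\qquad\mu_Q(\cdot)=Q(\Delta=0,\ C\in J,\ X\in\cdot).$$

Every $\mu_Q$ is concentrated on $(a,\infty)$.

**Lemma 2.** *Let $P$ satisfy (C1). Then*

$$\int_{[a,T']}q\,d(\mu_{Q'}-\mu_Q)=o(\rho_n),$$

*uniformly over $Q\in\mathcal A(P)$, over $Q'\in\mathcal M$ with $d(\bar Q,\bar Q')\le3r_n$, and over polynomials $q$ of degree at most $K$ with $|q|\le1$ on $[a,T]$.*

*Proof.* All bounds below are uniform in $Q$ and $Q'$.

*Step 1: the regression parameters are close.* Let $\theta'$ be the parameter of $Q'$. Let $H$ and $H'$ be the laws of $W$ on $\{\Delta=1\}$ under $Q$ and $Q'$. The measure $H$ is determined by $P$. Fix an interval $I\subset(0,T]$ with $H(I)>0$, and let $X_I$ have law $H$ conditioned on $I$.

The measures $H$ and $H'$ differ by $O(r_n)$ on intervals. They therefore differ by $O(r_n)$ when integrating, over $I$, a monotone function with values in $[0,1]$. Apply this to $x\mapsto\Phi\{(y-\beta_0'-\beta_1'x)/\sigma'\}$. It follows that the distribution functions of

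$$\beta_0+\beta_1X_I+\sigma\epsilon\qquad\text{and}\qquad\beta_0'+\beta_1'X_I+\sigma'\epsilon$$

differ by $O(r_n)$.

This forces $\theta'$ to stay bounded. Otherwise, dividing by $\|\theta'\|$ along a subsequence would give an almost sure linear relation among $1$, $X_I$ and $\epsilon$. Both variables thus have uniformly sub-Gaussian tails. Integrating the difference of their distribution functions over $|y|\le\log n$ shows that their first two moments differ by $O(r_n\log^2n)$. The means on two disjoint intervals $I$ determine the intercept and slope, and one variance then determines the scale. Hence

$$\|\theta'-\theta\|\le n^{-1/2+o(1)}.$$

*Step 2: the moments are close.* Rescale $Y$ so that under $Q$ it is $X+s\epsilon$, with $s=1/b$. Put $L=4s\sqrt{\log n}$. For large $n$, Step 1 gives

$$Q'(X>L)\le2Q'(Y>L/2)\le2Q(Y>L/2)+O(r_n)=O(r_n).$$

For $x\le L$, the two laws of $Y$ given $X=x$ are within $n^{-1/2+o(1)}$ in total variation. Let $\nu$ be the restriction of $\mu_{Q'}-\mu_Q$ to $[0,L]$. Then

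$$F(y)=\int\Phi\{(y-x)/s\}\,\nu(dx)\qquad\text{satisfies}\qquad\sup_y|F(y)|\le n^{-1/2+o(1)}.$$

The function $\tilde F(y)=F(y)-F(\infty)I(y>0)$ also satisfies $|\tilde F(y)|\le2e^{-y^2/(8s^2)}$ for $|y|>2L$.

The Hermite polynomial $h_j(y)=E(y+is\epsilon)^j$ obeys

$$E\,h_j(x+s\epsilon)=x^j,\qquad h_j'=jh_{j-1},\qquad|h_j(y)|\le(|y|+s\sqrt j)^j.$$

Integration by parts gives

$$\int x^j\,d\nu=h_j(0)F(\infty)-\int h_j'(y)\tilde F(y)\,dy.$$

Let $1\le j\le\log n$. On $|y|\le2L$ we have $|h_j'|\le j(3L)^{j-1}$. On $|y|>2L$ we have $|h_j'|\le j(2|y|)^{j-1}$, and $|y|^{j-1}e^{-y^2/(16s^2)}$ decreases in $|y|$. That region therefore contributes $O\{j(4L)^{j-1}n^{-4}\}$. Consequently,

$$\Big|\int x^j\,d\nu\Big|\le n^{-1/2+o(1)}(4L)^j,\qquad0\le j\le\log n. \tag{S.1}$$

*Step 3: polynomial integrals are close.* Let $K_1$ be the largest even integer not exceeding $(1-\zeta/2)/\rho_n$. For $j\le K_1$, the right side of (S.1) is at most $n^{-\zeta/4+o(1)}$.

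Put $u=(2x-a-T)/(T-a)$ and $z(x)=|u+\sqrt{u^2-1}|$, with the branch for which $z\ge1$. Bernstein's inequality states that a polynomial bounded by one on $[a,T]$ satisfies $|q(x)|\le z(x)^{\deg q}$ for all complex $x$. If its degree is at most $K_1$, Cauchy's estimate on the unit circle bounds its coefficients by $e^{O(K_1)}=n^{o(1)}$. Thus, for all such polynomials and large $n$,

$$\Big|\int q\,d\nu\Big|\le n^{-\zeta/5}. \tag{S.2}$$

It remains to remove the range $(T',L]$. Let $q_1$ be the square of the Chebyshev polynomial of degree $K_1/2$ in $u$. Since $\mu_Q$ is concentrated on $[a,T]$, (S.2) gives $\int_{[a,L]}q_1\,d\mu_{Q'}\le2$. Also $q_1\ge z^{K_1}/4$ for $x>T$. For $q$ as in the lemma,

$$\int_{(T',L]}|q|\,d\mu_{Q'}\le8\,z(T')^{K-K_1}=o(\rho_n),$$

because $z(T')>1$ and $K_1-K\sim\zeta/(2\rho_n)$. Together with (S.2), this proves the lemma. ∎

### S.4 Proof of Theorem 1

Part (a) follows from (2), since $P\in\mathcal C_n$ with probability at least $1-\alpha$.

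For part (c), apply Proposition 1 with $\Gamma$ large and $\eta/2$ in place of $\eta$. By indistinguishability, the interval contains each of $S_{Q_n^+}(t)$ and $S_{Q_n^-}(t)$ with $P$-probability at least $1-\alpha-o(1)$. It contains both with probability at least $1-2\alpha-o(1)$.

For part (b), we use the following case of Vaaler (1985, Theorem 19). Let

$$\mathcal F_K(\vartheta)=\frac{\sin^2\{(K+1)\vartheta/2\}}{(K+1)\sin^2(\vartheta/2)}$$

be the Fejér kernel, which has mean one. There is a real trigonometric polynomial $v$ of degree at most $K$, with the same mean over $[-\pi,\pi]$ as $I(|\vartheta|\le\vartheta_t)$, such that

$$|v(\vartheta)-I(|\vartheta|\le\vartheta_t)|\le\mathcal E(\vartheta):=\frac{\mathcal F_K(\vartheta-\vartheta_t)+\mathcal F_K(\vartheta+\vartheta_t)}{2(K+1)}.$$

By symmetrizing, we may take $v$ even.

Partition $(0,\tau]$ into finitely many intervals $J=(a,a']$ of length at most $\zeta$. Fix $J$ and $t\in(a,\tau]$, and use the angular coordinate of $[a,T']$. The functions $q^\pm=v\pm\mathcal E$ are polynomials in $x$ of degree at most $K$, bounded by three on $[a,T']$. Their errors $e^\pm=\pm\{q^\pm-I(x\le t)\}$ satisfy

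$$0\le e^\pm\le2\mathcal E,\qquad\int_0^\pi e^\pm\,d\vartheta=\frac{\pi}{K+1}. \tag{S.3}$$

At any fixed positive distance from $\vartheta_t$, we have $\mathcal E=O(K^{-2})$, uniformly in $t$.

By (C2), $\mu_P$ has density $f_J(x)=\int_{J\cap(0,x)}f(c,x)\,dc$, which is bounded and continuous on $[a,T)$. Its density in the angular coordinate is $f_JR$. Hence (S.3) gives, uniformly in $t\in(a,\tau]$,

$$\int e^\pm\,d\mu_P=\frac{\pi}{K+1}\Big\{f_J(t)\sqrt{(t-a)(T'-t)}+o(1)\Big\}. \tag{S.4}$$

Now let $Q$ and $Q'$ be as in Lemma 2. Integrate $q^-\le I(x\le t)\le q^+$ over $[a,T']$ against either measure, and use the lemma to pass to the other. This gives

$$\big|\mu_Q[a,t]-\mu_{Q'}[a,t]\big|\le\max_\pm\int_{[a,T']}e^\pm\,d\mu+o(\rho_n), \tag{S.5}$$

where $\mu$ may be taken to be either $\mu_Q$ or $\mu_{Q'}$. For every law,

$$1-S_Q(t)=Q(\Delta=1,W\le t)+\sum_{J:\,a<t}\mu_Q[a,t]. \tag{S.6}$$

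By (2), $d(\mathbb P_n,\bar P)\le2r_n$ with probability tending to one. On this event, every $Q'\in\mathcal C_n$ has $d(\bar P,\bar Q')\le3r_n$. Apply (S.4)–(S.6) with $Q=P$ and $\mu=\mu_P$. Uniformly in $Q'\in\mathcal C_n$ and $t\le\tau$,

$$|S_{Q'}(t)-S_P(t)|\le\frac{\pi\rho_n}{1-\zeta}\int_0^t\sqrt{(t-c+\zeta)(T+\zeta-t)}\,f(c,t)\,dc+o(\rho_n). \tag{S.7}$$

The integral $\int_0^tf(c,t)\,dc$ is bounded for $t\le\tau$. The coefficient of $\rho_n$ in (S.7) is therefore $A_P(t)+O(\sqrt\zeta)$, uniformly in $t$. Choose $\zeta$ small. ∎

### S.5 Proof of Theorem 2

The level follows from (2). For $Q\in\mathcal A(P)$ we have $S_Q^{\rm KM}=S_P$ on $[0,\tau]$. Undetectability therefore follows from Proposition 1, with $\Gamma$ large and $A_P(t)$ close to $A^*$.

For detection, let the data come from $Q\in\mathcal A(P)$. By (2), $d(\mathbb P_n,\bar Q)\le2r_n$ with probability tending to one, uniformly in $Q$. Suppose that this event holds and that the test does not reject. Then some $Q'\in\mathcal M_0$ has $d(\bar Q,\bar Q')\le3r_n$. This law need not satisfy any regularity condition, so we first compare it with $P$.

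Choose $\tau'\in(\tau,T)$ with $P(W>\tau')>0$. The subdistribution functions of $(W,\Delta)$ under $Q'$ and $P$ differ by $O(r_n)$. Under independence,

$$-\log S(x)=\int_0^x\frac{\operatorname{pr}(W\in du,\ \Delta=1)}{\operatorname{pr}(W>u)},$$

and the same formula with $\Delta=0$ gives the survival function $G$ of $C$. On $[0,\tau']$ the denominators are monotone and bounded away from zero. Integration by parts shows that $S$ and $G$ under $Q'$ are within $O(r_n)$ of those under $P$ there. Independence also gives

$$\mu[0,x]=\int_{J\cap(0,x]}\{S(c)-S(x)\}\,d(1-G)(c).$$

Hence $\mu_{Q'}[0,x]=\mu_P[0,x]+O(r_n)$, uniformly in $x\le\tau'$.

For $t\le\tau$, the functions $e^\pm$ have total variation $O(K)$ on $[a,T']$, and they are $O(K^{-2})$ on $(\tau',T']$. Therefore

$$\int_{[a,T']}e^\pm\,d\mu_{Q'}=\int e^\pm\,d\mu_P+O(Kr_n+K^{-2}).$$

Apply (S.5) with $\mu=\mu_{Q'}$, followed by (S.4) and (S.6). This bounds $|S_Q(t)-S_{Q'}(t)|$ by the right side of (S.7). Since $S_{Q'}=S_P+O(r_n)$ on $[0,\tau]$, we obtain $\operatorname{bias}(Q)<(A^*+\eta)\rho_n$ for small $\zeta$ and large $n$. Thus every $Q$ with $\operatorname{bias}(Q)\ge(A^*+\eta)\rho_n$ is rejected on the stated event. ∎

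### S.6 Proof of Theorem 3

*Level.* Write $U=\sum_{i<j}\xi_{ij}(\psi_i-\psi_j)$, where

$$\xi_{ij}=I\{C_i<\min(C_j,X_i,X_j)\}-I\{C_j<\min(C_i,X_i,X_j)\}.$$

Under a null law, condition on all the pairs $(X_i,Y_i)$. The $C_i$ remain independent and identically distributed. Each $\xi_{ij}$ then has mean zero and is bounded by one, and terms with disjoint indices are independent. The conditional mean of $U^2$ is therefore at most $V$. Markov's inequality bounds each of the two rejection probabilities by $\alpha/2$.

*A formula for the bias.* Let $Q\in\mathcal A_k(P)$ and $B=S_P-S_Q$. Take $\tau'$ as in Section S.5, and put $G(c)=P(C>c)$. Write $h^{[j]}$ for the $j$-fold integral of a function $h$ from zero. Define

$$S_c^{\rm stay}(x)=Q(X>x\mid W>c),\qquad S_c^{\rm exit}(x)=Q(X>x\mid C=c,\Delta=0),\qquad D_c=S_c^{\rm stay}-S_c^{\rm exit}.$$

Then $D_c=0$ on $[0,c]$, and (3) says that $D_c^{[k-1]}\ge0$.

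Fix $x\le\tau'$. The function $c\mapsto Q(C>c,X>x)/G(c)$ equals $S_Q(x)$ at $c=0$ and $S_P(x)$ at $c=x$. Since $p=-G'S_P$ and $Q(W>c)=G(c)S_P(c)$, its derivative is $p(c)D_c(x)/G(c)$. Thus

$$B(x)=\int_0^{\tau'}\frac{p(c)}{G(c)}D_c(x)\,dc,\qquad x\le\tau'. \tag{S.8}$$

*Mean of $U$ for $k\ge1$.* Below, $\kappa_1,\kappa_2,\dots$ are positive constants depending only on $P$, $\tau$, $\tau'$ and $k$. Take $\psi(y)=\exp\{-\operatorname{sign}(\beta_1)y\}$, so that $E(\psi_i\mid X_i,C_i)=\kappa_1e^{-|\beta_1|X_i}$. Integrating by parts $k$ times gives

$$E\,U=n(n-1)\kappa_1|\beta_1|^k\int p(c)\,Q(W>c)\int_0^\infty e^{-|\beta_1|x}D_c^{[k-1]}(x)\,dx\,dc .$$

The integrand is nonnegative. Restricting to $c,x\le\tau'$ and using (S.8), we get

$$E\,U\ge\kappa_2n^2B^{[k]}(\tau'). \tag{S.9}$$

Let $\varepsilon=\operatorname{bias}(Q)=|B(t)|$, where $t\le\tau$, and let $M$ bound the density of $X$ under $P$. Because $S_Q$ is nonincreasing, $B(x')-B(x)\ge-M(x'-x)$ for $x\le x'$. Put $h=\min\{\varepsilon/(2M),\tau'-\tau\}$.

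- If $B(t)>0$, then $B\ge\varepsilon/2$ on $[t,t+h]$.
- If $B(t)<0$, then $t\ge\varepsilon/M$ because $B(0)=0$, and $B\le-\varepsilon/2$ on $[t-h,t]$.

In either case, a $k$th finite difference of $B^{[k]}$ with step $h/k$ has absolute value at least $(h/k)^k\varepsilon/2$. By (S.8), $B^{[k]}$ is nonnegative and nondecreasing on $[0,\tau']$. That difference is therefore at most $2^kB^{[k]}(\tau')$. Since $\varepsilon\le1$, (S.9) gives

$$E\,U\ge\kappa_3n^2\operatorname{bias}(Q)^{k+1}. \tag{S.10}$$

*Mean of $U$ for $k=0$.* The ratio

$$\frac{S_c^{\rm exit}(x)}{S_c^{\rm stay}(x)}=\frac{E\{\lambda(c\mid X)\mid X>x,\ W>c\}}{E\{\lambda(c\mid X)\mid W>c\}}$$

starts at one and is nonincreasing in $x$. Hence $Q\in\mathcal A_1(P)$. For $c\le\tau'$ and $t\le x\le\tau'$, we also have

$$D_c(x)\ge S_c^{\rm stay}(x)D_c(t)\ge P(W>\tau')D_c(t).$$

By (S.8), $B^{[1]}(\tau')\ge(\tau'-\tau)P(W>\tau')\operatorname{bias}(Q)$. Applying (S.9) with $k=1$ proves (S.10) for $k=0$.

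*Power.* The second moment of $\psi_i$ is bounded on $\mathcal A(P)$. Hence $\operatorname{var}U=O(n^3)$ and $E\,V=O(n^3)$, uniformly. By (S.10) and the Chebyshev and Markov inequalities, the power tends to one uniformly when $\sqrt n\,\varepsilon_n^{k+1}\to\infty$.

*Lower bound for $k\ge1$.* Choose $c_1<t<\tau$ with $G(c_1)<1$. Let $\varphi\ge0$ be smooth, not identically zero, and supported in $[-1,1]$. For small $h>0$, put

$$\delta(x)=\kappa_4\,\varphi^{(k)}\{(x-t)/h\},$$

with $\kappa_4$ so small that $|\delta|\le f_X$. Obtain $Q\in\mathcal A(P)$ by adding $f_C(c)\delta(x)$ to $f(c,x)$ for $c\le c_1$. Then $D_c=0$ for $c>c_1$, while

$$D_c=\frac{G(c_1)}{G(c)S_P(c)}\,\delta^{[1]}\qquad\text{for }c\le c_1 .$$

Since $\delta^{[k]}(x)=\kappa_4h^k\varphi\{(x-t)/h\}\ge0$, we have $Q\in\mathcal A_k(P)$. Its bias is $\{1-G(c_1)\}\sup|\delta^{[1]}|$, a positive constant times $h$.

Integrating by parts $k$ times bounds the $j$th moment in Lemma 1 by a constant times $h^{k+1}j^k(1+T)^j$. Thus $\chi^2(\bar Q,\bar P)=O(h^{2k+2})$. Take $h$ to be a suitable multiple of $\varepsilon_n$.

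*Lower bound for $k=0$.* Put $\pi_c=P(X\le t\mid X>c)$ and take $0<h<G(c_1)$. For $c\le c_1$ and $x>c$, multiply $f(c,x)$ by $1+h\{I(x\le t)-\pi_c\}$. The resulting law is in $\mathcal A(P)$. Its exit hazard is unchanged for $c>c_1$. For $c\le c_1$ it equals

$$f_C(c)\,\frac{1+h\{I(x\le t)-\pi_c\}}{G(c)+h\int_c^{\min(c_1,x)}f_C(u)\{I(x\le t)-\pi_u\}\,du}.$$

This is nonincreasing in $x$ on $(c,t]$ and constant on $(t,T)$. Put $m=G(c)-G(c_1)$. As $x$ passes $t$, the numerator of the fraction falls by $h$, to a value at most one. The denominator falls by $hm$, to a value at least $G(c)-h\ge m$. The fraction therefore does not increase, and the law is in $\mathcal A_0(P)$.

Its bias is at least $h\int_0^{c_1}p(c)\pi_c(1-\pi_c)\,dc$, and Lemma 1 gives a divergence of order $h^2$ at most. Again take $h$ to be a multiple of $\varepsilon_n$. ∎

### S.7 Proof of Proposition 2

Put $a=t/2$ and use the angular coordinate of $[a,T]$. For $c\le a$, add to $f(c,x)$ the function $\delta$ given by

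$$\delta(x)\,dx=h\,m^{-1}\sin^6\vartheta\,\cos(m\vartheta)\,d\vartheta,$$

extended by zero to $[0,a)$. It is continuously differentiable on $[0,T]$. Both $\delta$ and $\delta'$ are $O(h)$, uniformly in $m$.

The exit hazard is unchanged for $c>a$. For $c\le a$ it becomes

$$\frac{f(c,x)+\delta(x)}{\int_c^Tf(u,x)\,du+(a-c)\delta(x)}.$$

For a small fixed $h>0$, compactness shows that the density stays positive and that the derivative of this hazard in $x$ stays negative.

The function $\delta$ annihilates polynomials of degree below $m-6$. Choose $m=2/\rho_n+O(1)$ with $|\sin(m\vartheta_t)|\ge\frac12\sin\vartheta_t$. One of any two consecutive integers has this property, because $\sin\vartheta_t\le|\sin(m\vartheta_t)|+|\sin\{(m+1)\vartheta_t\}|$. By Lemma 1, the perturbed laws $Q_n$ are indistinguishable from $P$. Two integrations by parts give

$$|S_{Q_n}(t)-S_P(t)|=a\,h\,m^{-2}\sin^6\vartheta_t\,|\sin(m\vartheta_t)|+O(m^{-3})\ge\kappa\rho_n^2$$

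for some $\kappa>0$ and all large $n$. Both $P$ and $Q_n$ have nonincreasing exit hazards. The interval therefore contains both survival probabilities with $P$-probability at least $1-2\alpha-o(1)$. ∎
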